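\documentclass[11pt, oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Note On The Limits Of Deterministic Local Search\\ With Bounded Curvature And Submodularity Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider non-oblivious local search, with a bounded number of exchanges per move, for a monotone function with diminishing-returns submodularity ratio $\gamma<1$ and curvature $\kappa$ (measured against singletons) under a matroid of rank $r$. We bound the worst local maximum of \emph{every} potential that is computed deterministically from $2^{o(r)}$ values on subsets of the current base. For $\gamma+\kappa\le 1$, the best ratio of such a potential is exactly $(1-\kappa)\gamma+\kappa\frac{\gamma}{1+\gamma}$, which a greedy algorithm already attains, whereas $2^{r}$ values give $(1-\kappa)\gamma+\kappa(1-e^{-\gamma})$. For all $\gamma<1$ and all $\kappa$, the loss against the latter ratio is $\Theta(\gamma^{2}\min\{\kappa,1-\gamma\})$. For the colored potentials of Buchbinder and Feldman, without a curvature bound, Li's ratio $1-e^{-\gamma^{3}}$ improves to $1-e^{-\gamma^{2}}$ and no further.
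\end{abstract}

Let $f:2^{E}\to\mathbb{R}_{\ge0}$ be monotone with $f(\emptyset)=0$, and write $f(u|S)=f(S+u)-f(S)$. Two parameters limit how the marginal value of an element changes as the set grows. The \emph{curvature} $\kappa$ \cite{CC84} says that it stays above $(1-\kappa)f(u)$. The \emph{submodularity ratio} $\gamma$, also called the diminishing-returns ratio, says that it grows by a factor of at most $1/\gamma$, so that $\gamma=1$ is the submodular case. For maximization under a matroid constraint, the optimal ratio with polynomially many value queries is, up to $\varepsilon$, equal to $1-\kappa/e$ when $\gamma=1$ \cite{SVW17}, and to $1-e^{-\gamma}$ when $\kappa=1$ \cite{HFWK19,LYYG22,FQTWZ26}. Pedramfar and Aggarwal \cite{PA27} recently unified the two results, using a stronger notion of curvature than ours. All of these ratios are attained by non-oblivious local search in the style of Filmus and Ward \cite{FW14}. Its potential averages $f$ over all $2^{r}$ subsets of the current base, and is estimated by random sampling.

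For submodular functions, Buchbinder and Feldman \cite{BF24} removed the sampling. They split the base into $\ell$ color classes and read $f$ only on the $2^{\ell}$ unions of classes. Li \cite{Li24} pointed out that this also gives $1-\kappa/e-\varepsilon$ (see also \cite[Appendix A]{BF24}), and carried the analysis over to $\gamma<1$ with the ratio $1-(1+\gamma^{3}/\ell)^{-\ell}$. This is below the randomized ratio, and for small $\gamma$ it is even below the ratio $\gamma/(1+\gamma)$ of the greedy algorithm \cite{GG18}. One may hope that a better analysis, or a better deterministic potential, closes the gap. We show that, among potentials that read subsets of the current base, closing it takes exponentially many values. We know of no earlier bound of this kind for the problem. The oracle bounds of \cite{SVW17,HFWK19,PA27} also hold for randomized algorithms, so they cannot detect this gap.

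Put
\[
\rho=(1-\kappa)\gamma+\kappa(1-e^{-\gamma}),\qquad
\delta=1-e^{-\gamma}-\frac{\gamma}{1+\gamma},\qquad
\eta=\min\Big\{\kappa,\ \frac{(1-\gamma)(6-5\kappa)}{1+5\gamma}\Big\}.
\]
The benchmark $\rho$ equals $1-\kappa/e$ at $\gamma=1$ and $1-e^{-\gamma}$ at $\kappa=1$. We have $\delta>0$, and $\eta=\kappa$ exactly when $\gamma+\kappa\le1$. An \emph{$N$-query potential} is any deterministic rule that scores a base, together with auxiliary data such as a coloring, after reading $f$ on at most $N$ of its subsets. The queries may be adaptive, and the score need not be linear or even continuous in the answers. A \emph{$p$-local maximum} cannot be improved by exchanging up to $p$ elements and rewriting all the auxiliary data. Our main theorem is a lower bound for all such potentials.

\begin{theorem}\label{thm:lower}
For all $\gamma\in(0,1)$, $\kappa\in[0,1]$ and $\varepsilon>0$ there is $\zeta>0$ with the following property. Let $p,N,r$ be positive integers with $p\ln(2pN)\le\zeta r$, and consider the partition matroid with $r$ parts of size two and capacity one. For every $N$-query potential on this matroid, there is a function $f$ with submodularity ratio at least $\gamma$ and curvature at most $\kappa$ for which some $p$-local maximum has value at most $(\rho-\eta\delta+\varepsilon)f(\OPT)$.
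\end{theorem}

The next theorem shows how close this is to the truth. Let $c_{\ell}=1-(1+\gamma^{2}/\ell)^{-\ell}$.

\begin{theorem}\label{thm:upper}
Let $\gamma\in(0,1]$ and $\kappa\in[0,1]$ be known. Every matroid of rank $r$ has potentials whose $1$-local maxima achieve the following ratios, for all $f$ with submodularity ratio at least $\gamma$ and curvature at most $\kappa$:
\begin{itemize}
\item[(a)] $\rho-\kappa\delta=(1-\kappa)\gamma+\kappa\frac{\gamma}{1+\gamma}$, with $2r$ queries;
\item[(b)] $c_{\ell}+(1-\kappa)(\gamma-c_{\ell}/\gamma)$, with $2^{\ell}+r$ queries, for any integer $\ell\ge1$;
\item[(c)] $\rho$, with $2^{r}$ queries.
\end{itemize}
A greedy algorithm attains the ratio in (a). For fixed $\ell$, the ratio in (b) is attained up to $\varepsilon$ in deterministic polynomial time.
\end{theorem}

Let $\rho_{\mathrm{sub}}$ be the supremum of the ratios that can be guaranteed, on all matroids, at the $p$-local maxima of potentials with $2^{o(r)}$ queries, for some constant $p$.

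\begin{corollary}\label{cor:main}
Let $\gamma\in(0,1)$ and $\kappa\in[0,1]$. If $\gamma+\kappa\le1$, then $\rho_{\mathrm{sub}}=(1-\kappa)\gamma+\kappa\frac{\gamma}{1+\gamma}$. In general, $\rho_{\mathrm{sub}}$ exceeds this value by at most $3\gamma^{3}$, and
\[
\tfrac{1}{66}\,\gamma^{2}\min\{\kappa,1-\gamma\}\ \le\ \rho-\rho_{\mathrm{sub}}\ \le\ 2\gamma^{2}\min\{\kappa,1-\gamma\}.
\]
\end{corollary}

Thus, for $\kappa>0$, lossless derandomization by a small potential stops at exactly $\gamma=1$. For $\kappa=1$, Theorem~\ref{thm:upper}(b) replaces the exponent $3$ of \cite{Li24} by $2$. For the potentials used there, this is the final answer.

\begin{theorem}\label{thm:colors}
For all $\gamma\in(0,1]$, $\ell\ge1$ and $\varepsilon>0$, there are a partition matroid, a function $f$ with submodularity ratio at least $\gamma$, and a base $S$ colored by $[\ell]$, such that $f(S)\le(c_{\ell}+\varepsilon)f(\OPT)$ and the following holds. Let $S_{J}$ be the set of elements of $S$ with color in $J$. For all weights $\alpha_{j}\ge0$, the potential $\sum_{J\subseteq[\ell]}\alpha_{|J|}f(S_{J})$ cannot be increased by recoloring one element, or by exchanging one element for another of any color.
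\end{theorem}

We now give the formal definitions. Throughout, $\OPT$ is a base of maximum value, $x_{+}=\max\{x,0\}$, and $w(X)=\sum_{i\in X}w_{i}$ for a vector $w$.

\begin{definition}[Submodularity ratio and curvature]
The class $\cF_{\gamma,\kappa}$ consists of the monotone functions $f$ with $f(\emptyset)=0$ such that, for all $S\subseteq S'\subseteq E$ and $u\notin S'$,
\[
f(u|S)\ge\gamma f(u|S')\qquad\text{and}\qquad f(u|S)\ge(1-\kappa)f(u).
\]
\end{definition}

\begin{definition}[Potential]\label{def:potential}
An $N$-query potential on a matroid consists of a nonempty finite set of states, a base $B_{\sigma}$ for each state $\sigma$, and a deterministic procedure. Given $\sigma$ and a value oracle for $f\in\cF_{\gamma,\kappa}$, the procedure queries at most $N$ subsets of $B_{\sigma}$ and returns an element $\Phi_{f}(\sigma)$ of a fixed totally ordered set. The value of $\sigma$ is $f(B_{\sigma})$. The state $\sigma$ is a $p$-local maximum if $\Phi_{f}(\sigma')\le\Phi_{f}(\sigma)$ for all states $\sigma'$ with $|B_{\sigma'}\setminus B_{\sigma}|\le p$.
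\end{definition}

A state may carry a coloring, an ordering, or the seed of a sample space. The procedure may depend on the matroid, on $\gamma$ and on $\kappa$, and its running time is unrestricted.

Since we know nothing about $\Phi$, we let it choose its own bad instance. We describe a finite family of ways in which a poor base can look on its subsets. Each of them extends to an instance in which every neighboring base, as far as $N$ queries can tell, again looks like a member of the family. The member that $\Phi$ scores highest is then a local maximum. The members are built by adding small bumps to the function $\min\{|J|,\tau\}$, and the first lemma keeps the bumps from growing under exchanges. Its proof uses the exponential weights method for combining experts \cite{LW94}.

Fix $\gamma<1$ and a positive integer $m$, to be chosen later, and put
\[
\tau=\Big\lceil\frac{r}{1+\gamma}\Big\rceil,\qquad
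\lambda=\frac{1}{2mp},\qquad Z=8m^{2}pN,\qquad D=\frac{\ln Z}{\lambda}.
\]
A \emph{piece} is a function $q(J)=q(\emptyset)+\sum_{i\in J}q_{i}$ on the subsets of $[r]$ such that
\[
q(\emptyset)\le0,\qquad 0\le q_{i}\le1,\qquad q([r])>\tau,
\]
and $q(\emptyset),q_{1},\dots,q_{r}$ are integer multiples of $1/m$. There are finitely many pieces. For a set $\cQ$ of pieces, possibly empty, let
\[
W(\cQ)=\sum_{q\in\cQ}e^{\lambda(q([r])-\tau)},\qquad
h_{\cQ}(J)=\max\big(\{\tau\}\cup\{q(J):q\in\cQ\}\big).
\]
We call $\cQ$ \emph{light} if $W(\cQ)\le Z$. The marginal values of $h_{\cQ}$ lie in $[0,1]$, and $\tau\le h_{\cQ}\le\tau+D$ when $\cQ$ is light.

\begin{lemma}\label{lem:closure}
For every light $\cQ$ there is $w\in[0,1]^{r}$ with $w([r])\ge\tau-2r/m$ and the following property. For every $Y\subseteq[r]$ with $|Y|\le p$ and every family $\cJ$ of at most $N$ subsets of $[r]$, there is a light $\cQ'$ such that
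\begin{align}\label{eq:closure}
\min\{|J|,\ h_{\cQ'}(J)\}=\min\{|J|,\ h_{\cQ}(J\setminus Y)+w(J\cap Y)\}\qquad\text{for all }J\in\cJ.
\end{align}
\end{lemma}

\begin{proof}
If $\cQ$ is empty, let $w_{i}=1$ for all $i$. Otherwise draw $q\in\cQ$ with probability proportional to $e^{\lambda q([r])}$, and let
\[
w_{i}=\frac{(\lfloor m\,\Ex[q_{i}]\rfloor-1)_{+}}{m}.
\]
Then $w_{i}\ge\Ex[q_{i}]-2/m$ for all $i$, and $w_{i}\le\Ex[q_{i}]-1/m$ whenever $w_{i}>0$. Every piece has $\sum_{i}q_{i}\ge q([r])>\tau$. Hence $w([r])\ge\tau-2r/m$ in both cases.

Given $Y$ and $\cJ$, we define two kinds of functions of $I\subseteq[r]$:
\begin{align*}
q'(I)&=q(I\setminus Y)+w(I\cap Y) &&\text{for } q\in\cQ,\\
q^{J}(I)&=v_{J}-|J\setminus I|,\quad\text{where } v_{J}=\min\{|J|,\ \tau+w(J\cap Y)\}, &&\text{for } J\in\cJ.
\end{align*}
Let $\cQ'$ consist of those whose value at $[r]$ exceeds $\tau$. These are pieces, and the discarded functions are at most $\tau$ everywhere.

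To prove (\ref{eq:closure}), note that $h_{\cQ}(I\setminus Y)+w(I\cap Y)$ is the maximum of $\tau+w(I\cap Y)$ and the numbers $q'(I)$. Since $w_{i}\le1$,
\[
q^{J}(I)\le\tau+w(J\cap Y)-|J\setminus I|\le\tau+w(I\cap Y)
\]
for all $J\in\cJ$ and all $I$. This gives ``$\le$'' in (\ref{eq:closure}). For $J\in\cJ$, the number $h_{\cQ'}(J)$ is at least $q^{J}(J)=v_{J}$ and at least every $q'(J)$, which gives ``$\ge$''.

It remains to show that $\cQ'$ is light. Let $Y^{+}=\{i\in Y:w_{i}>0\}$ and $k=|Y^{+}|$. If $k=0$, then every $q^{J}$ is discarded and $q'([r])\le q([r])$, so $W(\cQ')\le W(\cQ)$. Now let $k\ge1$. Since $q^{J}([r])\le\tau+p$, the functions $q^{J}$ contribute at most $Ne^{\lambda p}\le2N$ to $W(\cQ')$. This settles the case of empty $\cQ$. Otherwise, for the random piece $q$ we have
\[
q'([r])-q([r])\le\xi:=\sum_{i\in Y^{+}}(w_{i}-q_{i}),\qquad |\xi|\le k,\qquad \Ex[\xi]\le-\frac{k}{m}.
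\]
Using $\lambda k\le1/(2m)$, and $e^{x}\le1+x+x^{2}$ for $|x|\le1$, we get
\[
\Ex[e^{\lambda\xi}]\le1-\frac{\lambda k}{m}+\lambda^{2}k^{2}\le1-\frac{\lambda k}{2m}\le1-\frac{1}{4m^{2}p}=1-\frac{2N}{Z}.
\]
Therefore $W(\cQ')\le W(\cQ)\,\Ex[e^{\lambda\xi}]+2N\le Z$.
\end{proof}

For each light $\cQ$ we fix one vector $w$ from Lemma~\ref{lem:closure}, and turn the pair into an instance. Let $A=\{a_{1},\dots,a_{r}\}$ be any base of the partition matroid and let $O=\{o_{1},\dots,o_{r}\}$ be its complement, so that the $i$-th part is $\{a_{i},o_{i}\}$. For $S\subseteq A\cup O$ write $T=\{i:a_{i}\in S\}$ and $X=\{i:o_{i}\in S\}$. Let $\theta=1-\gamma/r$ and
\begin{align}\label{eq:b}
b(x)=x+(1/\gamma-1)(x-p)_{+},
\end{align}
and define
\begin{align*}
L(S)&=|T|+b(|X|),\\
H(S)&=\max\{h_{\cQ}(T)+w(X),\ \tau+b(w(X))\},\\
G(S)&=\min\{L(S),\ H(S)\},\\
K(S)&=\frac{r}{\gamma}\Big[1-\theta^{|T|+\min\{|X|,p\}}\Big(1-\frac{(|X|-p)_{+}}{r}\Big)\Big],\\
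f_{A,\cQ}&=(1-\kappa)L+\eta\,G+(\kappa-\eta)K.
\end{align*}
The elements of $O$ show their full value only after $p$ of them are present. This device and the function $K$ follow the oracle bounds of \cite{NW78,HFWK19}. The additional loss comes from $G$. That function need not have submodularity ratio $\gamma$ by itself, and $\eta$ is chosen so that the other two terms compensate.

\begin{lemma}\label{lem:instance}
Suppose that
\begin{align}\label{eq:large}
p\le r,\qquad \theta^{r+p}\ge\frac13,\qquad
\frac{\gamma}{1+\gamma}+\frac{2}{m}+\frac{\gamma D}{(1-\gamma)r}\le\frac12 .
\end{align}
Then $f=f_{A,\cQ}$ belongs to $\cF_{\gamma,\kappa}$, and
\begin{align}\label{eq:values}
\frac{\gamma}{r}f(A)\le(1-\kappa)\gamma+\eta\gamma\,\frac{\tau+D}{r}+(\kappa-\eta)(1-\theta^{r}),\qquad
\frac{\gamma}{r}f(O)\ge1-\frac{2}{m}-\frac{p}{r}.
\end{align}
\end{lemma}

\begin{proof}
Let $\beta(S)=1$ if $|X|<p$, and $\beta(S)=1/\gamma$ otherwise. Let $t(S)=|T|+\min\{|X|,p\}$. For elements outside $S$, the definitions give
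\begin{align*}
L(a_{i}|S)&=1, & 0&\le H(a_{i}|S)\le1, & K(a_{i}|S)&=\theta^{t(S)}\Big(1-\frac{(|X|-p)_{+}}{r}\Big),\\
L(o_{i}|S)&=\beta(S), & w_{i}&\le H(o_{i}|S)\le\beta(S)w_{i}, & K(o_{i}|S)&=\beta(S)\,\theta^{t(S)}.
\end{align*}
The bounds for $H$ hold because they hold for both terms of the maximum. In particular $0\le H(u|S)\le L(u|S)$ for all $u$. Hence $\Delta(S)=(H(S)-L(S))_{+}$ is non-increasing in $S$, and
\begin{align}\label{eq:G}
G(u|S)=\min\{L(u|S),\ H(u|S)+\Delta(S)\}.
\end{align}
The functions $L,G,K$ are monotone, vanish at $\emptyset$, and equal $1$ on singletons. So $f(u)=1$ and $f(u|S)\ge(1-\kappa)L(u|S)\ge1-\kappa$, which is the curvature bound.

For the submodularity ratio, let $S\subseteq S'$ and $u\notin S'$. If $u\in O$, then each of $L,H,K$ satisfies the required inequality by the formulas above. So does $G$, by (\ref{eq:G}) and $\Delta(S)\ge\Delta(S')\ge0$, and therefore so does $f$. For $u\in A$ we distinguish two cases, where $X$ refers to $S$.

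Suppose first that $w(X)\ge p+\gamma D/(1-\gamma)$. Then $b(w(X))\ge w(X)+D$, and the same holds for every superset of $S$. On all these sets $H$ equals its second term, which does not depend on the elements of $A$. By (\ref{eq:G}),
\[
G(u|S)=\min\{1,\Delta(S)\}\ge\min\{1,\Delta(S')\}=G(u|S').
\]
Since also $L(u|S)=L(u|S')$ and $K(u|S)\ge K(u|S')$, we get $f(u|S)\ge f(u|S')$.

Suppose next that $w(X)<p+\gamma D/(1-\gamma)$. As $|X|-w(X)\le r-w([r])$, we obtain from (\ref{eq:large})
\[
|X|-p\le r-\tau+\frac{2r}{m}+\frac{\gamma D}{1-\gamma}\le\frac{r}{2},
\]
and so $K(u|S)\ge1/6$. Put $x=1-\kappa+(\kappa-\eta)K(u|S)$. The marginal values of $u$ under $G$ lie in $[0,1]$, so $f(u|S)\ge x$ and $f(u|S')\le x+\eta$. The inequality $\eta(1+5\gamma)\le(1-\gamma)(6-5\kappa)$ rearranges to
\[
\gamma\eta\le(1-\gamma)\Big(1-\kappa+\frac{\kappa-\eta}{6}\Big).
\]
The right side is at most $(1-\gamma)x$, so $\gamma f(u|S')\le\gamma(x+\eta)\le x\le f(u|S)$.

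The bound on $f(A)$ follows from $G(A)\le h_{\cQ}([r])\le\tau+D$. For $f(O)$, we use $b(x)\ge(x-p)/\gamma$. Both $L(O)$ and $K(O)$ are at least $(r-p)/\gamma$, and
\[
H(O)\ge\tau+\frac{\tau-2r/m-p}{\gamma}\ge\frac{r-2r/m-p}{\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $m$ and let $\zeta\to0$. The hypothesis $p\ln(2pN)\le\zeta r$ then forces $1/r$, $p/r$ and $D/r$ to tend to $0$. So $\theta^{r}$ and $\theta^{r+p}$ tend to $e^{-\gamma}>1/3$, and $\tau/r$ tends to $1/(1+\gamma)$. Note also that $\gamma/(1+\gamma)<1/2$. We can therefore choose $m$ large and then $\zeta$ small, so that (\ref{eq:large}) holds and, by (\ref{eq:values}),
\begin{align}\label{eq:bad}
f_{A,\cQ}(A)\le(\rho-\eta\delta+\varepsilon)\,f_{A,\cQ}(O)
\end{align}
for every base $A$ and every light $\cQ$.

Among the finitely many pairs of a state $\sigma$ and a light $\cQ$, choose one that maximizes $\Phi_{f_{B_{\sigma},\cQ}}(\sigma)$. Let $A=B_{\sigma}$ and $f=f_{A,\cQ}$. By (\ref{eq:bad}), it suffices to show that $\sigma$ is a $p$-local maximum for $f$.

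Let $\sigma'$ be a state whose base $B$ differs from $A$ in a set $Y$ of at most $p$ parts. Write $B[J]$ for the elements of $B$ in the parts $J\subseteq[r]$. This set has $T=J\setminus Y$ and $X=J\cap Y$, so $w(X)\le|X|\le p$ and
\begin{align}\label{eq:view}
f(B[J])=(1-\kappa)|J|+\eta\min\{|J|,\ h_{\cQ}(J\setminus Y)+w(J\cap Y)\}+(\kappa-\eta)\frac{r}{\gamma}(1-\theta^{|J|}).
\end{align}
Run the procedure on $\sigma'$ with the oracle $f$, and let $B[J]$, $J\in\cJ$, be its queries. Take $\cQ'$ from Lemma~\ref{lem:closure} and put $f'=f_{B,\cQ'}$. The value $f'(B[J])$ is the right side of (\ref{eq:view}) with the minimum replaced by $\min\{|J|,h_{\cQ'}(J)\}$. By (\ref{eq:closure}), $f$ and $f'$ agree on all the queries. The procedure is deterministic, so it runs identically with the oracle $f'$. By the choice of $(\sigma,\cQ)$,
\[
\Phi_{f}(\sigma')=\Phi_{f'}(\sigma')\le\Phi_{f}(\sigma).\qedhere
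\]
\end{proof}

\paragraph{Matching potentials.}
As in \cite{SVW17}, we split off a linear function. For $f\in\cF_{\gamma,\kappa}$ let
\[
l(S)=(1-\kappa)\sum_{u\in S}f(u),\qquad g=f-l.
\]
By Brualdi's theorem \cite{Bru69}, every base $S$ has a bijection $u\mapsto u^{*}$ onto $\OPT$ that fixes $S\cap\OPT$ and makes each $S-u+u^{*}$ a base. In particular $u^{*}\notin S-u$. The analysis in \cite{Li24} pays one factor $\gamma$ to put the outgoing element back into the set, and another to compare with $\OPT$. A single factor covers both steps, as was also observed in \cite{FQTWZ26,PA27}. We need the following form of this observation.

\begin{lemma}\label{lem:exchange}
Let $f\in\cF_{\gamma,\kappa}$ and $T\subseteq E$, and let $T_{o}\subseteq T-o$ for each $o\in\OPT$. Then
\[
\sum_{o\in\OPT}f(o|T_{o})\ge\gamma\,\big(f(\OPT)-g(T)\big).
\]
In particular, $l(\OPT)\ge(1-\kappa)\gamma f(\OPT)$.
\end{lemma}

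\begin{proof}
Add the elements of $\OPT\setminus T$ to $T$ one at a time. By the submodularity ratio, their terms sum to at least $\gamma(f(T\cup\OPT)-f(T))$. By the curvature, $f(T\cup\OPT)\ge f(\OPT)+l(T\setminus\OPT)$, and each $o\in\OPT\cap T$ has $f(o|T_{o})\ge l(o)\ge\gamma l(o)$. Adding these bounds proves the first claim. The second is the case $T=\emptyset$.
\end{proof}

Part (a) of Theorem~\ref{thm:upper} rescales the linear term inside the greedy rule, in the spirit of \cite{NET21}. Part (b) follows \cite{BF24,Li24}. Part (c) is a routine adaptation of \cite{FW14,LYYG22,PA27} to our notion of curvature, included to show that the bound on $N$ in Theorem~\ref{thm:lower} is needed.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) A state is an ordered base $S=(u_{1},\dots,u_{r})$, with prefixes $P_{k}=\{u_{1},\dots,u_{k}\}$. Its potential is the vector with coordinates $f(u_{k}|P_{k-1})+\gamma l(u_{k})$, compared lexicographically. Replacing $u_{k}$ by $u_{k}^{*}$ leaves the first $k-1$ coordinates unchanged. Hence a local maximum satisfies
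\[
f(u_{k}|P_{k-1})+\gamma l(u_{k})\ge f(u_{k}^{*}|P_{k-1})+\gamma l(u_{k}^{*})\qquad\text{for all }k.
\]
So does the output of the greedy algorithm for $f+\gamma l$, because $P_{k-1}+u_{k}^{*}$ is independent. Summing over $k$ and applying Lemma~\ref{lem:exchange} with $T=S$, we get
\[
f(S)+\gamma l(S)\ge\gamma\big(f(\OPT)-g(S)\big)+\gamma l(\OPT).
\]
Thus $(1+\gamma)f(S)\ge\gamma(1+(1-\kappa)\gamma)f(\OPT)$, which is the claimed ratio.

(b) A state is a base $S$ colored by $[\ell]$. Let $x=1+\gamma^{2}/\ell$ and $\omega_{j}=\frac{\gamma}{\ell}x^{j-1-\ell}$, so that $\sum_{j=1}^{\ell}\omega_{j}=c_{\ell}/\gamma$. Let $\mu=1-c_{\ell}/\gamma^{2}\ge0$ and
\[
\Phi(S)=\sum_{j=1}^{\ell}\frac{\omega_{j}}{\binom{\ell-1}{j-1}}\sum_{|J|=j}f(S_{J})+\mu\,l(S).
\]
Write $g_{j}$ for the average of $g(S_{J})$ over $|J|=j$. The corresponding average of $f(S_{J})$ is $g_{j}+\frac{j}{\ell}l(S)$. For each $u\in S$, consider deleting $u$ and then inserting $u^{*}$ with a uniformly random color. For $k\in J$, the submodularity ratio gives
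\[
\gamma\sum_{u\in S_{\{k\}}}f(u|S_{J}-u)\le f(S_{J})-f(S_{J-k}).
\]
So the losses from the $r$ deletions sum to at most the left side of
\begin{align}\label{eq:colors}
\sum_{j=1}^{\ell}\frac{\omega_{j}}{\gamma}\big[\ell(g_{j}-g_{j-1})+l(S)\big]+\mu\,l(S)
\ \ge\ \sum_{j=1}^{\ell}\omega_{j}\gamma\big[f(\OPT)-g_{j}\big]+\mu\,l(\OPT).
\end{align}
The expected gain from inserting $u^{*}$ is $\sum_{j}\omega_{j}\binom{\ell}{j}^{-1}\sum_{|J|=j}f(u^{*}|S_{J}-u)+\mu\,l(u^{*})$. By Lemma~\ref{lem:exchange} with $T=S_{J}$, these gains sum to at least the right side. Hence (\ref{eq:colors}) holds at a local maximum. The terms in $g_{j}$ telescope:
\[
\sum_{j=1}^{\ell}\omega_{j}\Big[\frac{\ell}{\gamma}(g_{j}-g_{j-1})+\gamma g_{j}\Big]
=\sum_{j=1}^{\ell}\big(x^{j-\ell}g_{j}-x^{j-1-\ell}g_{j-1}\big)=g(S).
\]
So (\ref{eq:colors}) reads $f(S)\ge c_{\ell}f(\OPT)+\mu\,l(\OPT)$, and Lemma~\ref{lem:exchange} gives the ratio.

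For polynomial time, use only moves that recolor or exchange one element, and accept a move only if it gains more than $\varepsilon M/r$. Here $M$ is the largest value of an independent singleton, so $M\le f(\OPT)\le rM/\gamma$. This costs at most $\varepsilon f(\OPT)$ in (\ref{eq:colors}). Since $0\le\Phi\le(\ell+1)rM$, there are at most $(\ell+1)r^{2}/\varepsilon$ moves.

(c) A state is a base $S$. Let $S(t)$ keep each element of $S$ independently with probability $t$, and let $\bar g(t)=\Ex[g(S(t))]$. Put $c=1-e^{-\gamma}$, $\mu=1-c/\gamma\ge0$ and
\[
\Phi(S)=\int_{0}^{1}\frac{e^{\gamma(t-1)}}{t}\,\Ex[f(S(t))]\,dt+\mu\,l(S).
\]
Exchanging $u$ for $u^{*}$ changes $\Ex[f(S(t))]$ by $t\,\Ex[f(u^{*}|S(t)-u)-f(u|S(t)-u)]$. Moreover,
\[
\sum_{u\in S}\Ex[f(u|S(t)-u)]=\frac{d}{dt}\Ex[f(S(t))]=\bar g'(t)+l(S).
\]
Summing over the $r$ exchanges at a local maximum and applying Lemma~\ref{lem:exchange}, we get
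\[
\int_{0}^{1}e^{\gamma(t-1)}\big[\bar g'(t)+\gamma\bar g(t)+l(S)-\gamma f(\OPT)\big]\,dt+\mu\,l(S)\ge\mu\,l(\OPT).
\]
This is $f(S)\ge cf(\OPT)+\mu\,l(\OPT)$, and the right side is at least $\rho f(\OPT)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorems~\ref{thm:lower} and~\ref{thm:upper}(a) give $\eta\delta\le\rho-\rho_{\mathrm{sub}}\le\kappa\delta$. We have
\[
\kappa-\eta=\frac{6(\gamma+\kappa-1)_{+}}{1+5\gamma}\le6\gamma,\qquad
\frac{\gamma^{2}}{4e}\le\delta=\frac{e^{\gamma}-1-\gamma}{(1+\gamma)e^{\gamma}}\le\frac{\gamma^{2}}{2},\qquad
\eta\ge\frac{\min\{\kappa,1-\gamma\}}{6}.
\]
These imply every claim except the last inequality. That inequality follows from $\kappa\delta\le\kappa\gamma^{2}/2$ if $\kappa\le1-\gamma$ or $\gamma\le1/2$. In the remaining case, let $\ell\to\infty$ in Theorem~\ref{thm:upper}(b):
\[
\rho-\rho_{\mathrm{sub}}\le\kappa(e^{-\gamma^{2}}-e^{-\gamma})+(1-\kappa)(1-e^{-\gamma^{2}})\frac{1-\gamma}{\gamma}\le\gamma(1-\gamma)\le2\gamma^{2}(1-\gamma).\qedhere
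\]
\end{proof}

\paragraph{Tightness of the exponent two.}
The second factor $\gamma$ in part (b) comes from comparing single deletions with the deletion of a whole color class. This is the effect measured by the upper submodularity ratio of Thiery and Ward \cite{TW22}. A staircase function shows that the factor is really lost.

\begin{proof}[Proof of Theorem~\ref{thm:colors}]
We use the same partition matroid, with $r=\ell s$ for a large integer $s$, and the same notation $A,O,T,X$. Let $x=1+\gamma^{2}/\ell$ and $z_{j}=\gamma x^{-j}/r$. Define $\phi(0)=0$ and, for $j\in[\ell]$ and integers $(j-1)s<y\le js$,
\[
\phi(y)-\phi(y-1)=\begin{cases}z_{j}&\text{if }y=js,\\ \gamma z_{j}&\text{otherwise.}\end{cases}
\]
Since $\sum_{i=1}^{j}\gamma sz_{i}=1-x^{-j}$, we have
\begin{align}\label{eq:stairs}
\phi(js-1)\ge1-x^{-j}-\frac1r,\qquad \phi(r)\le c_{\ell}+\frac{\ell}{r}.
\end{align}
In particular $\phi\le1-1/r$ for large $s$. With $b$ as in (\ref{eq:b}) for $p=1$, let
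\[
f(S)=\phi(|T|)+\Big(1-\frac1r-\phi(|T|)\Big)\frac{\gamma\,b(|X|)}{r}.
\]
Note that $\gamma b(r)=r-1+\gamma\le r$. Each marginal value of $f$ is therefore an increment of $\phi$ or of $b$, times a nonnegative factor that is non-increasing in $S$. Every increment of $\phi$ or of $b$ is at least $\gamma$ times every later one, so $f\in\cF_{\gamma,1}$. By (\ref{eq:stairs}) and $f(O)\ge(1-1/r)^{2}$, we have $f(A)\le(c_{\ell}+\varepsilon)f(O)$ for large $s$.

Now take $S=A$, with $s$ elements of each color. Let $u\in S$ and $|J|=j\ge1$. If $u\in S_{J}$, then $f(u|S_{J}-u)=z_{j}$. In any case $S_{J}-u$ has $js-1$ or $js$ elements, so every $v$ outside it has $f(v|S_{J}-u)\le z_{j}$. For $v\in A$ this follows from the definition of $\phi$, and for $v\in O$ from (\ref{eq:stairs}). Hence deleting $u$ lowers the potential by exactly $\sum_{j=1}^{\ell}\alpha_{j}\binom{\ell-1}{j-1}z_{j}$, and inserting any element with any color then raises it by at most this amount.
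\end{proof}

\paragraph{Scope of the lower bound.}
Theorem~\ref{thm:lower} concerns the worst local maximum of a potential that reads subsets of the current base. It is not a query lower bound for arbitrary deterministic algorithms, and it does not limit an analysis that relies on a specially computed starting point. For $\gamma+\kappa>1$ we have determined $\rho-\rho_{\mathrm{sub}}$ only up to an absolute constant factor, and its exact value remains open.

\begin{thebibliography}{99}

\bibitem{Bru69}
R.~A. Brualdi.
Comments on bases in dependence structures.
\emph{Bulletin of the Australian Mathematical Society}, 1:161--167, 1969.

\bibitem{BF24}
N.~Buchbinder and M.~Feldman.
Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint.
In \emph{FOCS}, 2024. arXiv:2408.03583.

\bibitem{CC84}
M.~Conforti and G.~Cornu\'ejols.
Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado--Edmonds theorem.
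\emph{Discrete Applied Mathematics}, 7(3):251--274, 1984.

\bibitem{FW14}
Y.~Filmus and J.~Ward.
Monotone submodular maximization over a matroid via non-oblivious local search.
\emph{SIAM Journal on Computing}, 43(2):514--542, 2014.

\bibitem{FQTWZ26}
S.~Fu, Y.~Qiao, D.~Tao, Z.~Wan, and Q.~Zhang.
Poisson exchange beyond submodularity: effective approximation algorithms for offline and online subset selection over matroids.
arXiv:2609.24569.

\bibitem{GG18}
K.~Gatmiry and M.~Gomez-Rodriguez.
Non-submodular function maximization subject to a matroid constraint, with applications.
arXiv:1811.07863.

\bibitem{HFWK19}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications.
In \emph{ICML}, 2019.

\bibitem{Li24}
W.~Li.
A note on deterministic submodular maximization with bounded curvature.
arXiv:2409.02943.

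\bibitem{LW94}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem{LYYG22}
C.~Lu, W.~Yang, R.~Yang, and S.~Gao.
Maximizing a non-decreasing non-submodular function subject to various types of constraints.
\emph{Journal of Global Optimization}, 83, 2022.

\bibitem{NW78}
G.~L. Nemhauser and L.~A. Wolsey.
Best algorithms for approximating the maximum of a submodular set function.
\emph{Mathematics of Operations Research}, 3(3):177--188, 1978.

\bibitem{NET21}
S.~M. Nikolakaki, A.~Ene, and E.~Terzi.
An efficient framework for balancing submodularity and cost.
In \emph{KDD}, 2021.

\bibitem{PA27}
M.~Pedramfar and V.~Aggarwal.
The origin matters: optimal approximation for monotone submodular maximization with feasible queries.
arXiv:2612.41940.

\bibitem{SVW17}
M.~Sviridenko, J.~Vondr\'ak, and J.~Ward.
Optimal approximation for submodular and supermodular optimization with bounded curvature.
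\emph{Mathematics of Operations Research}, 42(4):1197--1218, 2017.

\bibitem{TW22}
T.~Thiery and J.~Ward.
Two-sided weak submodularity for matroid constrained optimization and regression.
In \emph{COLT}, 2022. arXiv:2102.09644.

\end{thebibliography}
\end{document}
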